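\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Limits of Compression by Sinusoidal Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \textit{sinusoidal} MLP with two sine layers generates exponentially many frequencies in its width, and with one neuron per layer it already fits any finite sample to any accuracy. This leaves room for such networks to store a signal with $K$ degrees of freedom in about $\log K$ neurons. We prove that they cannot, even with real weights of unlimited size and precision. Almost every black-and-white image with $K$ pixels requires width $K^c$ for a fixed $L^2$ error, where $c>0$ is an absolute constant. Consequently, the width needed for Lipschitz functions of $D$ variables is $\varepsilon^{-\Theta(D)}$ at small error $\varepsilon$.

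The proof has two new ingredients. First, all the amplitudes of a sinusoidal neuron decay as a power of its \textit{modulation index}, uniformly in the input frequencies. Second, neurons of very large index can be \textit{pruned}, however much they cancel one another. We also show that piecewise analytic signals do admit polylogarithmic width, and that our lower bound for networks with one more layer would imply $\mathrm{VP}\neq\mathrm{VNP}$.
\end{abstract}
\maketitle

\section{Introduction}

A \textit{neural field} stores an image, a sound, or a shape in the weights of a network that maps coordinates to values. Since the work of Sitzmann et al.~\cite{siren}, the sine has been a standard activation for this purpose, largely because small networks capture a great deal of detail. In this work, we ask how far this \textit{compactness} can go.

We consider the \textit{sinusoidal network} $f:\R^D\to\R$ of \textit{width} $n$ studied by Novello~\cite{novello}:
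\begin{equation}\label{e-network}
f(x)=c_0+\sum_{i=1}^n c_i\sin\Big(\sum_{j=1}^n a_{ij}\sin\big(\ip{\omega_j}{x}+\varphi_j\big)+b_i\Big).
\end{equation}
It has two sine layers, made of \textit{input neurons} and \textit{hidden neurons}. All of its parameters are arbitrary real numbers.

Novello expanded $f$ as a harmonic sum with frequencies $\sum_j k_j\omega_j$, $k_j\in\Z$; see also~\cite{yuce,tuner}. By counting these frequencies, he found that a signal with $K$ frequencies calls for a width of order at least $\log K$. He proposed this exponential growth as the reason for compactness, and fitted some small signals at the predicted width. Is a logarithmic width, or anything near it, enough in general?

Counting parameters does not answer this question, because a sine can read arbitrarily many digits of a single weight. Networks that combine sine with ReLU use this to approximate all Lipschitz functions with polylogarithmically many neurons~\cite{yz,fmmnn}. With sine and arcsine, a fixed number of neurons suffices~\cite{yar21}. The usual argument by VC dimension also fails. Yarotsky~\cite{yar23} showed that \eqref{e-network} with $n=1$ approximates arbitrary values on any finite subset of $[0,1]$. He conjectured that sine networks of fixed size are nevertheless not dense in $C[0,1]$, and proved this for \eqref{e-network} with a single hidden neuron. We know of no earlier lower bound of power type for \eqref{e-network} with unrestricted weights.

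Our main result (Theorem~\ref{t-main}) is that \textit{almost every image with $K$ pixels requires width at least $K^c$}, where $c>0$ is absolute. Since $O(K)$ harmonics suffice in any fixed dimension, the hidden layer gains at most a power over a Fourier series on a typical signal. The constant $c$ that we obtain is very small, and we do not determine its best value. The proof and its consequences are organized as follows.
\begin{itemize}
\item We bound all the amplitudes of a neuron with large hidden weights, uniformly in the input frequencies (Sec~\ref{s-neurons}).
\item We show that such neurons can be removed from a network, with no assumption on the output weights (Sec~\ref{s-pruning}). The networks that remain can be counted (Sec~\ref{s-counting}).
\item We deduce lower bounds for band-limited signals, and the curse of dimensionality for Lipschitz functions (Sec~\ref{s-width}).
\item We show that exponential compression does occur for the square wave and other piecewise analytic signals (Sec~\ref{s-square}).
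\item Finally, we prove that the main theorem for three sine layers would imply Valiant's conjecture (Sec~\ref{s-deeper}).
\end{itemize}

Throughout, $C,c>0$ are absolute constants that may change from line to line. We write $e(t)=\exp(2\pi\ii t)$ and $\Delta_hP(x)=P(x+h)-P(x)$.

\section{Sinusoidal neurons}
\label{s-neurons}

Let $\E_r$ be the set of functions $P:\R\to\C$ that satisfy an equation
\begin{equation}\label{e-ode}
(\partial-\ii\omega_1)\cdots(\partial-\ii\omega_r)P=0
\end{equation}
with real, possibly repeated, \textit{frequencies} $\omega_l$. It contains the polynomials of degree less than $r$, and $\E_r+\E_{r'}\subset\E_{r+r'}$. Along any line, a hidden neuron is the imaginary part of $e(P)$ for a real \textit{phase} $P\in\E_{2n+1}$. We define the \textit{modulation index} of $P$ by
$$\mu(P)=\min_{\ell\text{ affine}}\ \max_{[0,1]}|P-\ell|.$$

\begin{theorem}\label{t-amplitude}
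For every real $P\in\E_r$ with $\mu(P)>0$ and every $\xi\in\R$,
$$\Big|\int_0^1 e\big(P(x)-\xi x\big)\,dx\Big|\le 8\,\mu(P)^{-c/r^{56}}.$$
\end{theorem}

We comment on the statement before proving it. The amplitude bound of~\cite{novello} is useful for small hidden weights, and Theorem~\ref{t-amplitude} treats the opposite regime. For one periodic input neuron, the integrals are Bessel functions, and the corresponding estimate is $\sup_k|J_k(a)|\le C|a|^{-1/3}$~\cite{landau}. For several input neurons, many products of Bessel functions can contribute to the same frequency, and the theorem controls their sum. For us it is essential that the bound is independent of the frequencies and that the exponent is only polynomially small in $r$.

The idea is to sample $P$ with a step at which all of its frequencies alias to very low ones. The samples then look like values of a polynomial, and Vinogradov's method applies.

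\subsection{Aliasing}

We use the Tur\'an--Nazarov inequality~\cite{nazarov}. There is an absolute $A\ge2$ such that, for $Y\in\E_r$ and a set $X$ of positive measure in an interval $I$,
\begin{equation}\label{e-tn}
\sup_I|Y|\le\big(A|I|/|X|\big)^r\sup_X|Y|.
\end{equation}
Repeated frequencies are covered by passing to a limit. If $Y$ is continuous on a box in $\R^D$ and lies in $\E_r$ in each variable, then
\begin{equation}\label{e-sublevel}
|Y|\ge(\eta/A)^{rD}\sup|Y|\quad\text{outside a set of relative measure at most }D\eta.
\end{equation}
For $D=1$, apply \eqref{e-tn} to the exceptional set. In general, start at a maximum point and randomize one coordinate at a time.

\begin{lemma}\label{l-bernstein}
If $Y\in\E_r$ has its frequencies in $[-\frac1{4L},\frac1{4L}]$, then
$$|Y^{(j)}(t)|\le 8^rL^{-j}\max_{k=0,\dots,r-1}|Y(kL)|\qquad(j\ge0,\ |t|\le L).$$
\end{lemma}
\begin{proof}
Rescale so that $L=1$. On the solution space of \eqref{e-ode}, the unit shift $E$ has eigenvalues $z_l=\exp(\ii\omega_l)$ with $|z_l-1|\le\frac14$, and $\partial=\log E$. Newton interpolation gives
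$$\partial^j=\sum_{l=0}^{r-1}\gamma_l(E-z_1)\cdots(E-z_l),$$
where $\gamma_l$ is the divided difference of $(\log z)^j$ at $z_1,\dots,z_{l+1}$. Cauchy's formula on the circle $|z-1|=\frac12$ gives $|\gamma_l|\le2\cdot4^l$. Hence $|Y^{(j)}(0)|\le\frac27 8^r\max_{k<r}|Y(k)|$ for all $j$. Summing the Taylor series proves the lemma.
\end{proof}

Fix $\omega_1,\dots,\omega_r$. For an integer $L\ge32r$, let
$$B_L=\big\{h\in[0,L^{-2}]:\ \dist(\omega_lh,2\pi\Z)\le\tfrac1{4L}\text{ for all }l\big\}.$$
Cut the circle into $26L$ equal arcs. On a closed subset of $[0,L^{-2}]$ of relative measure at least $(26L)^{-r}$, each $\omega_lh$ stays in one arc. Subtracting the least element of this subset shows that
\begin{equation}\label{e-bohr}
|B_L|\ge L^{-4r}.
\end{equation}

Let $P(x)=\sum_\omega p_\omega(x)\exp(\ii\omega x)$, where the $p_\omega$ are polynomials and $\omega$ ranges over $\{0,\omega_1,\dots,\omega_r\}$. For $h\in B_L$, let $v_\omega\in[-\frac1{4L},\frac1{4L}]$ be congruent to $\omega h$ modulo $2\pi$. We define the \textit{alias}
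$$P_{x,h}(t)=\sum_\omega p_\omega(x+th)\exp(\ii\omega x+\ii v_\omega t).$$
It is linear in $P$, it is real if $P$ is real, and $P_{x,h}(k)=P(x+kh)$ for $k\in\Z$. If $P\in\E_{r'}$ with $r'\le L$, Lemma~\ref{l-bernstein} gives
\begin{equation}\label{e-alias}
|P_{x,h}^{(j)}(t)|\le8^{r'}L^{-j}\sup_{[0,2]}|P|\qquad(x\in[0,1],\ |t|\le L).
\end{equation}

The proofs of Theorems~\ref{t-amplitude} and~\ref{t-pruning} use the same scales. Given integers $d\ge r\ge2$ and $w\ge1$, and a number $0<\delta\le\frac18$, put
\begin{equation}\label{e-scales}
H=\lceil\delta^{-C_0d^6}\rceil,\qquad N=H^{12wd},\qquad L=N^2,
\end{equation}
where $C_0$ is a large absolute constant.

Let $P$ be a real solution of \eqref{e-ode} with $\mu(P)\le N^d$. By \eqref{e-tn}, there is an affine $\ell$ with $|P-\ell|\le(2A)^{r+2}N^d$ on $[0,2]$. By \eqref{e-alias}, the $j$th derivative of $(P-\ell)_{x,h}$ is at most $N^{d+1/2-2j}$ on $[0,N]$. Taking $j=0$ and $j=d+1$, we obtain the following for $x\in[0,1]$ and $h\in B_L$:
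\begin{equation}\label{e-taylor}
\begin{gathered}
\text{on $[0,N]$, the alias $P_{x,h}$ is within $N^{d+1}$ of an affine function}\\
\text{and within $1/H$ of a polynomial of degree at most $d$.}
\end{gathered}
\end{equation}

\subsection{Polynomial phases}

The next lemma is an instance of Vinogradov's bilinear method. We include the proof because we need the dependence on the degree.

For $j\ge2$ and $s=j\tau$, let $\nu(\lambda)$ count the solutions of $\sum_{i\le s}(a_i^l-b_i^l)=\lambda_l$, $1\le l\le j$, in integers $1\le a_i,b_i\le H$. Then $\nu(\lambda)\le\nu(0)$, and the mean value theorem~\cite[Ch.~VI]{karatsuba} states that
$$\nu(0)\le(j\tau)^{6j\tau}(2j)^{4j(j+1)\tau}H^{2s-\frac{j(j+1)}2(1-(1-1/j)^\tau)}.$$
We take $\tau=2j^2$, so that $s=2j^3$ and $\nu(0)\le\exp(Cj^5)H^{2s-j(j+1)/2+1/4}$.

\begin{lemma}\label{l-weyl}
Let $p$ be a real polynomial of degree $j$, $1\le j\le d$, with leading coefficient $\beta$, and let $M\ge H^4$. Suppose that $|\sum_{k\in I}e(p(k))|\ge\delta M$ for an interval $I$ of at most $M$ integers. Then $|\beta-a/q|\le(H^3/M)^j$ for some integers $a$ and $1\le q\le H$.
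\end{lemma}
\begin{proof}
For $j=1$, sum the geometric series. Let $j\ge2$, and let $u\le U=\delta M/(4H^2)$ be a positive integer. Shifting $I$ by $uab$, with $1\le a,b\le H$, changes the sum by at most $\delta M/2$. So for some $k$, the sum $\Sigma=\sum_{a,b}e(p(k+uab))$ has modulus at least $\delta H^2/2$. Write $p(k+uy)=\sum_l\gamma_ly^l$, so that $\gamma_j=\beta u^j$. H\"older's inequality gives
$$|\Sigma|^{2s}\le H^{2s-1}\sum_\lambda\nu(\lambda)\Big|\sum_ae\Big(\sum_{l=1}^j\gamma_l\lambda_la^l\Big)\Big|.$$
Apply it again, using $\sum\nu=H^{2s}$ and $\nu\le\nu(0)$, and expand the power:
$$|\Sigma|^{4s^2}\le H^{8s^2-4s}\nu(0)^2\prod_{l=1}^j\ \sum_{|\lambda'|\le sH^l}\Big|\sum_{|\lambda|\le sH^l}e(\gamma_l\lambda\lambda')\Big|.$$
Bound the factors with $l<j$ by $(3sH^l)^2$. Put $X=sH^j$, and choose a reduced fraction with $q\le X$ and $|\gamma_j-a/q|\le1/(qX)$. The last factor is at most $C(X/q+1)(X+q\log q)$. Therefore
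$$(\delta/2)^{4s^2}\le\exp(Cj^5)\,H^{1/2}\big(q^{-1}+X^{-1}\log X\big).$$
Since $X\ge H^2$, the choice of $H$ forces $q\le H^{2/3}$.

Thus, whenever $2^l\le U$, we have $2^{jl}\beta=a_l/q_l+\theta_l$ with $q_l\le H^{2/3}$ and $|\theta_l|\le H^{-2}$. The fractions $2^ja_l/q_l$ and $a_{l+1}/q_{l+1}$ differ by at most $(2^j+1)H^{-2}<H^{-4/3}$, so they are equal. Hence $\theta_{l+1}=2^j\theta_l$, and $|\theta_0|\le(2/U)^j\le(H^3/M)^j$.
\end{proof}

Let $\Pi=\{k_0+qt:t=0,\dots,|\Pi|-1\}$ be an arithmetic progression. We write $\|z\|_\Pi$ for the maximum of $|\sum_{k\in\Pi\cap I}z(k)|$ over all intervals $I$. A real function $Y$ is \textit{balanced} on $\Pi$ if $\|e(Y)\|_\Pi\le2\delta|\Pi|$. It is \textit{flat} on $\Pi$ if
$$|Y(k_0+qt)-Q(t)|\le\delta\quad\text{for all real }t\in[0,|\Pi|-1],$$
where $Q$ is a real polynomial of degree at most $d$ whose nonconstant coefficients are integers. The following decomposition is in the spirit of the factorization of polynomial sequences by Green and Tao~\cite{gt}.

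\begin{lemma}\label{l-partition}
Consider at most $w$ real functions $Y_i$ on $[0,N]$, each within $1/H$ of a polynomial of degree at most $d$. Then $\{0,\dots,N-1\}$ can be partitioned into progressions of step at most $N^{1/12}$ and length at least $N^{1/2}$, on each of which every $Y_i$ is balanced or flat.
\end{lemma}
\begin{proof}
We refine the trivial partition. On each part $\Pi$, we maintain approximations $Y_i(k_0+qt)\approx Q_i(t)+p_i(t)$ for real $t\in[0,|\Pi|-1]$, with $Q_i\in\Z[t]$ and $p_i\in\R[t]$ of degree at most $d$. Initially $Q_i=0$ and the error is at most $1/H$. It will never exceed $(d+1)/H\le\delta/7$.

Suppose that some $Y_i$ is not balanced on $\Pi$ and that $j=\deg p_i\ge1$. Then Lemma~\ref{l-weyl} applies to $p_i$ with $M=|\Pi|$, and gives a fraction $a/q'$. Split the range of $t$ into progressions $t_0+q't'$ with lengths between $MH^{-6}$ and $MH^{-5}$. In the variable $t'$, the leading term of $p_i$ is an integer multiple of $(t')^j$ plus a term bounded by
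$$\big(H^3M^{-1}\cdot H\cdot MH^{-5}\big)^j\le1/H.$$
Move the first to $Q_i$ and the second to the error. This lowers $\deg p_i$ and raises no other degree.

Each index $i$ is used at most $d$ times along a chain of refinements. So all steps are at most $H^{wd}$, and all lengths are at least $NH^{-6wd}=N^{1/2}$. At the end, each $Y_i$ is balanced or has constant $p_i$, and in the latter case it is flat.
\end{proof}

\subsection{Upper bound for the amplitudes}

\begin{proof}[Proof of Theorem~\ref{t-amplitude}]
Replacing $r$ by $r+2$, we may assume that $\xi=0$ and $r\ge2$. Suppose that $|\int_0^1e(P)|=8\delta>0$. Take
$$d=10^6r^7,\qquad\kappa=4000r^4=4\sqrt{dr},\qquad w=1,$$
with the scales \eqref{e-scales}. Since $N^d\le\delta^{-Cr^{56}}$, it suffices to prove that $\mu(P)\le N^d$.

Suppose otherwise. Bisect $[0,1]$ repeatedly, stopping at each interval on which $P$ is within $N^d$ of an affine function. On one of the final intervals, the mean of $e(P)$ has modulus at least $8\delta$. Rescale that interval to $[0,1]$. Comparing it with its parent by \eqref{e-tn}, we now have
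\begin{equation}\label{e-size}
N^{d-1}\le\mu(P)\le N^d.
\end{equation}
For $h\in B_L$ we have $Nh\le\delta$, and therefore
\begin{equation}\label{e-average}
\int_0^1\Big|\frac1N\sum_{k=0}^{N-1}e(P(x+kh))\Big|\,dx\ge6\delta.
\end{equation}

\textit{Step 1: many differences of order $\kappa$ are small.} The integrand in \eqref{e-average} exceeds $2\delta$ on a set $X_h$ of measure at least $4\delta$. Fix $x\in X_h$. By \eqref{e-taylor} and Lemma~\ref{l-partition}, the alias $P_{x,h}$ is flat on one of the progressions, with some polynomial $Q$. Put $Z(t)=P_{x,h}(k_0+qt)$ and $T=N^{1/4}$. Lemma~\ref{l-bernstein}, applied to $Z-Q\in\E_{r+d+1}$ with spacing $T$, gives
\begin{equation}\label{e-flat}
|(Z-Q)^{(l)}|\le T^{1-l}\quad\text{on }[0,1],\text{ for all }l\ge0.
\end{equation}

We claim that $j=\deg Q$ is less than $\kappa$. Suppose that $j\ge\kappa$. The leading coefficient of $Q$ is a nonzero integer, so \eqref{e-flat} gives $|Z^{(j)}(0)|\ge2$ and $|Z^{(j+1)}|\le T^{-j}$ on $[0,1]$. Put $W=T^{j/(r+1)}/A\ge1$. Since $Z^{(j+1)}\in\E_r$, inequality \eqref{e-tn} gives $|Z^{(j+1)}|\le1/W$ on $[0,W]$. Hence $|Z^{(j)}|\ge1$ there.

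On the other hand, by \eqref{e-taylor} and \eqref{e-tn}, the function $Z$ is within $(AW)^{r+2}N^{d+1}\le T^{2j+4d+4}$ of an affine function on $[0,W]$. Therefore
$$(W/j)^j\le|\Delta_{W/j}^jZ(0)|\le2^jT^{2j+4d+4}.$$
As $2Aj\le T$, this yields $j^2/(r+1)\le3j+4d+4\le8d$. Then $j^2\le12dr<\kappa^2$, which proves the claim.

It follows from \eqref{e-flat} that $|P_{x,h}^{(\kappa)}|\le1$ on $[k_0,k_0+1]$. By \eqref{e-tn}, this derivative is at most $L^r$ on $[0,N]$. Thus
$$|\Delta_h^\kappa P(x)|\le L^r\qquad(h\in B_L,\ x\in X_h).$$

\textit{Step 2: the phase is close to a polynomial.} The function $\Delta_h^\kappa P(x)$ lies in $\E_r$ in the variable $x$, and in $\E_{r\kappa+1}$ in the variable $h$. Apply \eqref{e-tn} first in $x$ and then in $h$, using \eqref{e-bohr}. For all $x,h\in[0,1]$ we get
$$|\Delta_h^\kappa P(x)|\le(AL^{4r})^{r\kappa+1}L^{2r}\le L^{6r^2\kappa}.$$
By Whitney's theorem with Sendov's constant~\cite{sendov}, a continuous function on $[0,1]$ whose differences of order $\kappa$ are bounded by $1$ is within $6$ of a polynomial of degree less than $\kappa$. So $P=p+U$ with $p$ real, $\deg p<\kappa$, and $U\in\E_{r+\kappa}$. One more use of \eqref{e-tn} gives $|U|\le L^{7r^2\kappa}$ on $[0,2]$.

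\textit{Step 3: the polynomial is close to affine.} Put $L_1=L^{8r^2\kappa}$. By \eqref{e-bohr}, there is $h\in B_{L_1}\subset B_L$ with $h\ge L_1^{-4r}$. Estimate \eqref{e-alias}, with $L_1$ in place of $L$, gives $|U(x+kh)-U(x)|\le\delta/7$ for $x\in[0,1]$ and $0\le k<N$. Hence \eqref{e-average} holds for $p$, with $5\delta$ on the right. By Cauchy--Schwarz, there are $0\le l<k<N$ such that
$$\Big|\int_0^1e(g)\Big|\ge\delta^2,\qquad g(x)=p(x+kh)-p(x+lh).$$

Let $\lambda=(\delta^2/(2A))^\kappa\max_{[0,1]}|g'|$. By \eqref{e-sublevel}, the set where $|g'|<\lambda$ has measure at most $\delta^2/2$. Its complement splits into at most $3\kappa$ intervals on which $g'$ is monotone. By the first derivative test, each contributes at most $1/\lambda$ to the integral. So $\lambda\le6\kappa\delta^{-2}$, and $\max_{[0,1]}|g'|\le H$.

Let $x$ maximize $|p''|$ on $[0,1]$. Markov's inequality and \eqref{e-tn} give $|p'''|\le\kappa^2(2A)^\kappa|p''(x)|$ on $[0,2]$. Since $Nh\le NL_1^{-2}$, it follows that
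$$H\ge|g'(x)|=\Big|\int_{lh}^{kh}p''(x+s)\,ds\Big|\ge\tfrac h2|p''(x)|.$$
We conclude that $\mu(P)\le2HL_1^{4r}+L_1\le L_1^{5r}=N^{0.32d}$, contradicting \eqref{e-size}.
\end{proof}

\section{Sinusoidal networks with one hidden layer}
\label{s-networks}

Divide $[0,1]^D$ into $K=m^D$ equal cubes, called \textit{pixels}, where $m\ge2$. An \textit{image} is a function that is constant on each pixel and takes the values $\pm1$.

\begin{theorem}\label{t-main}
There are absolute constants $c>0$ and $K_0$ with the following property. If $K\ge K_0$, then at most $2^{3K/4}$ of the $2^K$ images lie within $L^2$ distance $\frac1{10}$ of a network \eqref{e-network} of width $n\le K^c$.
\end{theorem}

A network of width one can fit arbitrary data at one point of each pixel, but it needs a large modulation index to do so. Theorem~\ref{t-amplitude} says that such a neuron averages out between these points. This alone does not prove Theorem~\ref{t-main}. The output weights are unbounded, so several neurons can almost cancel, and the remainder can be magnified without limit. We deal with this first.

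We will use Khovanskii's theorem~\cite[\S1.4]{khovanskii} twice, in the following form.
\begin{itemize}
\item[(K)] Consider a square system of equations in at most $u$ real unknowns. Suppose that each equation is a polynomial of degree at most $d$ in the unknowns and in the sines and cosines of at most $u$ fixed linear forms. Then there are at most $(2d)^{Cu^2}$ nondegenerate solutions at which all these forms lie in $(-\frac\pi2,\frac\pi2)$.
\end{itemize}

\subsection{Pruning the neurons}
\label{s-pruning}

Let $\phi(z)=|z|^2/(1+|z|^2)$.

\begin{theorem}\label{t-pruning}
There is an absolute constant $C_1$ with the following property. Let $P_1,\dots,P_r$ be real solutions of one equation \eqref{e-ode}, with $r\ge2$, and let $S\subset\{1,\dots,r\}$. Suppose that
$$\mu(P_i-P_j)>\exp(r^{C_1})\qquad\text{whenever }i\in S,\ j\notin S.$$
Then, for all $c_i\in\C$, the sums $F=\sum_{i}c_ie(P_i)$ and $F_S=\sum_{i\in S}c_ie(P_i)$ satisfy
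$$\int_0^1\phi(F_S)\le2\int_0^1|F|^2+\frac1{100}.$$
\end{theorem}

\begin{proof}
Use the scales \eqref{e-scales} with $w=r^2$, $d=C_2r^{57}$, and $\delta=\exp(-C_3r^3)$. Here $C_2$ and then $C_3$ are large absolute integers. We have $N^d\le\exp(r^{C_1})$ for a suitable $C_1$. Call a difference $P=P_i-P_j$ \textit{near} if $\mu(P)\le N^d$, and \textit{far} otherwise. We work on a random progression $x+kh$, $0\le k<N$, where $x$ is uniform in $[0,1]$ and $h$ is independent of $x$.

\textit{Step 1: the distribution of $h$.} Put
$$\rho(h)=\prod_{l=1}^r\max\big(0,\,1-4L\dist(\omega_lh,2\pi\Z)\big).$$
We draw $h$ from $[0,L^{-2}]$ with density proportional to $\rho$, so that $h\in B_L$. Since $\rho\ge2^{-r}$ on $B_{2L}$, the normalizing integral is at least $L^{-5r}$. A periodic triangle function of height one has nonnegative Fourier coefficients with sum one. Hence $\rho$ is a convex combination of characters $e(\xi h)$.

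Let $P$ be far, $y\in[0,1]$, and $1\le k\le N$. By \eqref{e-tn}, the function $s\mapsto P(y+kL^{-2}s)$ has index at least $(2AL^2)^{-r-2}N^d\ge N^{d/2}$. Applying Theorem~\ref{t-amplitude} to each character, we obtain
\begin{equation}\label{e-far}
\big|\Ex_h\,e(P(y+kh))\big|\le8L^{5r}N^{-cd/(2r^{56})}\le1/N.
\end{equation}

\textit{Step 2: far differences cancel on average.} For a far $P$, and integers $1\le q\le N^{1/12}$ and $0\le k<N$, put
$$a_q(k)=\Big|N^{-1/3}\sum_{0\le t<N^{1/3}}e\big(P(x+(k+qt)h)\big)\Big|.$$
Expand $\Ex\,a_q(k)^2$. In each off-diagonal term, take the smaller of the two arguments as a new variable $y$. Replacing its range by $[0,1]$ costs at most $4N^{-3}$, and then \eqref{e-far} applies. Hence $\Ex\,a_q(k)\le2N^{-1/6}$.

If $\Pi$ has step $q$, averaging over shifts gives
$$\|e(P_{x,h})\|_\Pi\le2N^{1/3}+\sum_{k\in\Pi}a_q(k).$$
So, for every partition with steps and lengths as in Lemma~\ref{l-partition},
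\begin{equation}\label{e-bp}
\sum_\Pi\|e(P_{x,h})\|_\Pi\le b_P(x,h):=2N^{5/6}+\sum_{q,k}a_q(k),\qquad\Ex\,b_P\le4N^{11/12}\le\delta N.
\end{equation}

\textit{Step 3: grouping the neurons.} Fix $(x,h)$. By \eqref{e-taylor}, we can apply Lemma~\ref{l-partition} to the aliases of the near differences. On a part $\Pi=\{k_0+qt\}$, join $i$ to $j$ if $P_i-P_j$ is near and its alias is flat. By hypothesis, each component of this graph lies inside $S$ or outside $S$. Choose a representative index $\alpha$ in each component. For distinct representatives, $P_\alpha-P_\beta$ is far or has a balanced alias.

If $i$ is in the component of $\alpha$, written $i\sim\alpha$, then summing along a path gives
$$(P_i-P_\alpha)_{x,h}(k_0+qt)=Q_i(t)+W_i(t),\qquad|W_i|\le r\delta<\tfrac14\text{ on }[0,|\Pi|-1].$$
The nonconstant coefficients of $Q_i$ are integers. Define, for real $t$,
$$G_\alpha(t)=\sum_{i\sim\alpha}c_i\,e\big(Q_i(0)+W_i(t)\big),\qquad\Gamma=\sum_\alpha|G_\alpha|^2,\qquad u_{\alpha\beta}=\frac{G_\alpha\overline{G_\beta}}{1+\Gamma}.$$
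At the points $x+(k_0+qt)h$ with integer $t$, we have
$$F=\sum_\alpha G_\alpha e(P_\alpha),\qquad F_S=\sum_{\alpha\in S}G_\alpha e(P_\alpha).$$

We claim that $u_{\alpha\beta}$ has total variation at most $V=(2d)^{Cr^2}$ on $[0,|\Pi|-1]$, whatever the $c_i$ are. Each $W_i$ is a polynomial of degree at most $d$ in $t$, $\cos(qv_{\omega_l}t)$, and $\sin(qv_{\omega_l}t)$, and $|qv_{\omega_l}t|<1$. Introduce unknowns $s_i$ with the equations $s_i=2\pi W_i(t)$, so that $|s_i|<\pi/2$. The equation $\re(G_\alpha\overline{G_\beta})=y(1+\Gamma)$ is then quadratic in $\cos s_i$ and $\sin s_i$. A simple root of $\re u_{\alpha\beta}(t)=y$ gives a nondegenerate solution of this system. By Sard's theorem and (K), almost every value $y\in[-1,1]$ is taken at most $(2d)^{Cr^2}$ times. Integrating in $y$ bounds the variation of the real part. The imaginary part is treated in the same way.

\textit{Step 4: comparing the two sums.} By summation by parts, the total contribution of the terms $u_{\alpha\beta}\,e(P_\alpha-P_\beta)$, $\alpha\neq\beta$, to a sum over $\Pi$ is at most
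$$\epsilon_\Pi=(1+V)\sum_{\alpha\ne\beta}\big\|e\big((P_\alpha-P_\beta)_{x,h}\big)\big\|_\Pi.$$
Expanding the squares, we get
$$\sum_\Pi\frac{|F_S|^2}{1+\Gamma}\le\sum_\Pi\frac{\Gamma}{1+\Gamma}+\epsilon_\Pi,\qquad
\sum_\Pi\frac{\Gamma}{1+\Gamma}\le\sum_\Pi\frac{|F|^2}{1+\Gamma}+\epsilon_\Pi.$$
Pointwise, $\phi(F_S)\le(|F_S|^2+\Gamma)/(1+\Gamma)$ and $|F|^2/(1+\Gamma)\le\min(r,|F|^2)$. Summing over the partition and using \eqref{e-bp}, we find
$$\sum_{k<N}\phi(F_S(x+kh))\le2\sum_{k<N}\min\big(r,|F(x+kh)|^2\big)+3(1+V)\Big(2r^2\delta N+\sum_{P\text{ far}}b_P\Big).$$
Take expectations and divide by $N$. The integrands are bounded by $r$ and $kh\le N^{-3}$, so
$$\int_0^1\phi(F_S)\le2\int_0^1|F|^2+9(1+V)r^2\delta+CrN^{-3}.$$
The last two terms add up to less than $\frac1{100}$ when $C_3$ is large.
\end{proof}

\subsection{Counting the remaining networks}
\label{s-counting}

Once the phases are bounded, we can use the method of Warren~\cite{warren} and of Karpinski and Macintyre~\cite{km}. We need a version in which the bound on the phases costs only a power.

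\begin{lemma}\label{l-count}
Let $R\ge K\ge2$ be integers. For $i\le r$ and $k\le K$, let $U_{ik}$ be real and $C_{ik}$ complex polynomials in $\theta\in\R^p$, of degree at most $R$. Put $\Phi_k=\re\sum_iC_{ik}e(U_{ik})$. Then at most $R^{C(rp)^2}$ vectors in $\{\pm1\}^K$ have the form $(\sign\Phi_k(\theta))_k$ with $\max_{i,k}|U_{ik}(\theta)|<R$.
\end{lemma}
\begin{proof}
Choose a witness $\theta_\sigma$ for each such vector $\sigma$, and a number $\Lambda>\max|\theta_\sigma|^2$. Consider the list of functions $\psi$ consisting of $\pm\Phi_k$, $R\pm U_{ik}$, and $\Lambda-|\theta|^2$. For small numbers $t_\psi>0$, the sets
$$X_\sigma=\{\theta:\ \psi(\theta)\ge t_\psi\text{ for all $\psi$ with }\psi(\theta_\sigma)>0\}$$
are nonempty, compact, and disjoint. By Sard's theorem, we can choose $t$ and $v\in\R^p\setminus\{0\}$ so that, for every nonempty sublist $\mathcal A$, the points $t_{\mathcal A}$ and $(t_{\mathcal A},v)$ are regular values of the respective maps
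$$\theta\mapsto(\psi(\theta))_{\psi\in\mathcal A},\qquad(\theta,\lambda)\mapsto\Big((\psi(\theta))_{\psi\in\mathcal A},\ \sum_{\psi\in\mathcal A}\lambda_\psi\nabla\psi(\theta)\Big).$$

Maximize $\ip v\theta$ on $X_\sigma$, and let $\mathcal A$ be the list of active constraints. Their gradients are independent, so $|\mathcal A|\le p$. The maximum point and its Lagrange multipliers form a nondegenerate solution of
$$\psi(\theta)=t_\psi\quad(\psi\in\mathcal A),\qquad\sum_{\psi\in\mathcal A}\lambda_\psi\nabla\psi(\theta)=v.$$
For the at most $p$ indices $k$ with $\pm\Phi_k\in\mathcal A$, add the unknowns and equations $s_{ik}=\pi U_{ik}(\theta)/(2R)$. Then $|s_{ik}|<\pi/2$ and $e(U_{ik})=(\cos s_{ik}+\ii\sin s_{ik})^{4R}$. After this substitution the solution is still nondegenerate, and (K) applies with at most $3rp$ unknowns and degree at most $7R$. There are at most $(6rK)^p$ choices of $\mathcal A$, and distinct vectors $\sigma$ give distinct points $\theta$.
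\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Let $g$ be an image with $\|f-g\|_2\le\frac1{10}$. Put $r=2n+1$ and write $f=\sum_{i=1}^rc_ie(P_i)$, with new coefficients $c_i\in\C$ and with $P_1=0$. The real phases $P_i$ are combinations of the same $r$ characters of $\R^D$. Define the seminorm
$$[P]=\sup\{|\Delta_u^2P(x)|:\ x\in[0,1]^D,\ u\in[-1,1]^D\}.$$
Let $R=\exp((r\log K)^{C_4})$, with $C_4$ large. One of the intervals $(lR,(l+1)R]$, $0\le l<r$, contains none of the numbers $[P_i]$. Put $S=\{i:[P_i]\le lR\}$ and $f_S=\sum_{i\in S}c_ie(P_i)$. Then $1\in S$, and $[P_i-P_j]>R$ for $i\in S$ and $j\notin S$.

\textit{Step 1: the pruned network has mostly the right sign.} Let $\eta=\frac1{100}$ and $\tau=\eta/(4Dm)$. Choose $x\in[0,1]^D$ and $u\in[-\tau,\tau]^D$ uniformly. With probability at least $1-\eta$, the segment from $x$ to $x+2u$ lies in one pixel.

The function $\Delta_u^2(P_i-P_j)(x)$ lies in $\E_{3r}$ in each of its $2D$ variables. Apply \eqref{e-tn} to shrink the range of $u$, and then \eqref{e-sublevel}. With probability at least $1-\eta$, all pairs $i\in S$, $j\notin S$ satisfy
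$$|\Delta_u^2(P_i-P_j)(x)|\ge\Big(\frac\tau A\Big)^{3rD}\Big(\frac\eta{2ADr^2}\Big)^{6rD}R>4\exp(r^{C_1}).$$
The last inequality holds for large $C_4$, because $D\le\log_2K$ and $m\le K$.

When both events occur, the function $t\mapsto(P_i-P_j)(x+2tu)$ has index greater than $\exp(r^{C_1})$. Subtracting $g$ from $f$ on the segment changes only $c_1$. So Theorem~\ref{t-pruning} gives
$$\int_0^1\phi\big((f_S-g)(x+2tu)\big)\,dt\le2\int_0^1|(f-g)(x+2tu)|^2\,dt+\eta.$$
Restricted to these events, the law of $x+2tu$ is supported in the cube, has density at most $1$, and has mass at least $1-2\eta$. Hence
$$\int_{[0,1]^D}\phi(f_S-g)\le2\|f-g\|_2^2+3\eta\le\tfrac1{20}.$$

Where $g\re f_S\le0$, we have $\phi(f_S-g)\ge\frac12$, so this set has measure at most $\frac1{10}$. Thus, for some $x_0\in[0,\frac1m)^D$, the function $\re f_S$ has the sign of $g$ at all but at most $K/10$ of the grid points
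$$x_0+k/m,\qquad k\in\{0,\dots,m-1\}^D.$$
After a small change of $c_1$, it also vanishes at none of them.

\textit{Step 2: pruned networks have few sign patterns.} Let $i\in S$. The identity
$$\Delta_u\Delta_{u'}P(y)=\Delta^2_{(u+u')/2}P(y)-\Delta^2_{(u'-u)/2}P(y+u)$$
bounds the mixed second differences of $P_i$ along the grid by $2rR$. Let $\xi_i\in\R^D$ be the vector of first differences at $x_0$. Summing twice along grid paths gives
$$P_i(x_0+k/m)=P_i(x_0)+\ip{\xi_i}k+U_{ik},\qquad|U_{ik}|\le2(Dm)^2rR.$$
On the grid, each character is a constant times a monomial $z^k$ with $z\in\C^D$. Therefore we can write
$$U_{ik}=\re\sum_{l=1}^r\alpha_{il}z_l^k-\beta_i-\ip{\xi_i}k,\qquad\re f_S(x_0+k/m)=\re\sum_{i=1}^r\gamma_i\zeta_i^k\,e(U_{ik}),$$
where the parameters with $i\notin S$ are set to zero. Regard $\alpha_{il},\gamma_i\in\C$, $z_l,\zeta_i\in\C^D$, $\beta_i\in\R$, and $\xi_i\in\R^D$ as $p\le10r^2D$ independent real parameters. This single family covers all choices of $f$, $S$, and $x_0$. Lemma~\ref{l-count}, with $\lceil3(Dm)^2rR\rceil$ in place of $R$, bounds the number of sign patterns by $\exp((r\log K)^C)$.

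Each pattern is within Hamming distance $K/10$ of at most $2^{K/2}$ images. If $n\le K^c$ with $c$ small and $K$ large, the total is at most $2^{3K/4}$.
\end{proof}

\section{Applications}

\subsection{Network width}
\label{s-width}

We now return to the width formula of~\cite{novello}. The first statement below shows that no power of $\log K$ is sufficient for signals with $K$ frequencies.

\begin{corollary}
\textup{(a)} For all large $K$, there is a real $1$-periodic trigonometric polynomial of degree at most $K$, bounded by $1$, whose $L^2[0,1]$ distance from every network of width at most $K^c$ exceeds $\frac1{20}$.

\textup{(b)} Let $n(\varepsilon,D)$ be the least width with which every $1$-Lipschitz function on $[0,1]^D$ can be approximated to $L^2$ error $\varepsilon$. For $\varepsilon\le c/D$,
$$\Big(\frac c{D\varepsilon}\Big)^{cD}\le n(\varepsilon,D)\le\Big(\frac{CD}\varepsilon\Big)^D.$$
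\end{corollary}
\begin{proof}
Let $g$ be an image that is not among the exceptions in Theorem~\ref{t-main}.

For (a), take $D=1$ and extend $g$ periodically. Since $\|g(\cdot+y)-g\|_2^2\le4m|y|$, its Fej\'er mean of order $K$ is within $C\sqrt{m/K}$ of $g$. Choose $m$ to be a small constant multiple of $K$.

For (b), take $m=\lfloor1/(16000D\varepsilon)\rfloor$ and $\tau=1/(800Dm)$. Multiply $g(x)$ by the minimum of $\tau$ and the distance from $x$ to the pixel boundaries. The result is $1$-Lipschitz and is within $\tau/20$ of $\tau g$ in $L^2$. As $\varepsilon\le\tau/20$, any $\varepsilon$-approximation $f$ satisfies $\|f/\tau-g\|_2\le\frac1{10}$. Its width therefore exceeds $m^{cD}$.

For the upper bound, extend the function by reflections and convolve with a product of Jackson kernels of degree $CD/\varepsilon$. This gives a harmonic sum $Q$ with $(CD/\varepsilon)^D$ terms and error at most $\varepsilon/2$. Finally, $Q=\lim_{t\to0}\sin(tQ)/t$ uniformly.
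\end{proof}

\subsection{The square wave}
\label{s-square}

Structured signals behave very differently. Novello~\cite{novello} observed that a small periodic network fits the square wave $\sq(x)=\sign\sin x$ with little Gibbs oscillation. Davis, Motamed, and Runborg~\cite{dmr} obtained exponential accuracy for a step by increasing the depth of a residual network. We show that one hidden layer already gives the rate $\exp(-cn^{1/3})$.

\begin{theorem}
For $0<\varepsilon<\frac12$, there is a network $f$ with integer input frequencies and width $O(\log^3(1/\varepsilon))$ such that $|f|\le1$ everywhere, and $|f(x)-\sq(x)|\le\varepsilon$ whenever $\dist(x,\pi\Z)\ge\varepsilon$.

Moreover, let $g$ be defined on $[0,1]$ by finitely many pieces, each analytic on its closed interval. Then width $O_g(\log^3(1/\varepsilon))$ suffices to approximate $g$ to $L^2$ error $\varepsilon$.
\end{theorem}
\begin{proof}
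Let $\sum_{k\le M}b_k\sin(kx)$ be the Fej\'er mean of $\sq$ of order $M=\lceil C/\varepsilon\rceil$. It is bounded by $1$, and it is within $\frac14$ of $\sq$ at distance at least $\varepsilon$ from the jumps. Also $b_k\ge0$ and $b=\sum b_k=O(\log M)$.

We use Maurey's sampling method~\cite{pisier}. Draw $k_1,\dots,k_n$ independently with probabilities $b_k/b$, and put $Q(x)=\frac bn\sum_j\sin(k_jx)$. Both $Q$ and the Fej\'er mean are $bM$-Lipschitz. By Hoeffding's inequality on a grid of $O(M^2)$ points, they can be made uniformly $\frac14$-close with $n=O(b^2\log M)$. Then $\frac12\le Q\cdot\sq\le\frac54$ at distance at least $\varepsilon$ from the jumps.

Let $T$ be the convolution of $\sq$ with the probability density proportional to $\cos^{2q}(y/2)$ on the circle. It is a sum of at most $q$ sines, and $|T|\le1$. For a suitable $q=O(\log(1/\varepsilon))$, we have $|T(y)-\sign y|\le\varepsilon$ when $\frac12\le|y|\le\frac54$. Take $f=T\circ Q$.

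For the second statement, approximate each piece by a polynomial of degree $O_g(\log(1/\varepsilon))$. By \eqref{e-tn}, it is bounded by $\varepsilon^{-O_g(1)}$ on $[0,1]$. Replacing $x$ by $\sin(tx)/t$, with $t$ small, turns it into a harmonic sum $p$ with $O_g(\log(1/\varepsilon))$ terms. The indicator of the piece is half the difference of two shifted square waves, and we approximate these using a sufficiently high power of $\varepsilon$. To multiply a hidden neuron $\sin P$ by $p$, use $t^{-1}\sin(tp)\sin P$, which is a combination of two hidden neurons.
\end{proof}

\subsection{On networks with one more layer}
\label{s-deeper}

Recall that $\mathrm{VP}$ consists of the families of polynomials over $\C$ with polynomially bounded degree and arithmetic circuit size. The class $\mathrm{VNP}$ consists of their sums over all Boolean values of some of the variables. Valiant conjectured that the two classes differ.

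\begin{theorem}
Suppose that $\mathrm{VP}=\mathrm{VNP}$ over $\C$. Then, for $D=1$ and $K=2^b\to\infty$, every image is within $L^2$ distance $\frac1{10}$ of a network with three sine layers of width $K^{o(1)}$. Thus Theorem~\ref{t-main} for three sine layers would imply Valiant's conjecture.
\end{theorem}

The proof stores the image in the digits of one weight, as in~\cite{yz}. The passage from one variable to many through binary exponents is a known device in algebraic complexity; see~\cite{koiran}.

\begin{proof}
Let $\alpha=\sum_{k<K}a_k64^{-k-1}$, where $a_k$ is $16$ or $48$ according as pixel $k$ has value $1$ or $-1$. Then $\sin(2\pi\alpha\,64^{\lfloor Kx\rfloor})$ is within $\frac1{100}$ of the image. So it suffices to approximate $64^{\lfloor Kx\rfloor}$ to error $o(1)$, outside a set of measure $o(1)$, by a network \eqref{e-network} of width $K^{o(1)}$.

Put $M=K^4$ and
$$\vartheta(y)=\frac1M\sum_{-M/2\le k<M/2}\exp(-\pi k^2/K^6)\,e(ky),\qquad Q(x)=\sum_{j=0}^{M-1}64^{\lfloor Kj/M\rfloor}\vartheta\big(x-\tfrac jM\big).$$
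We have $\sum_j\vartheta(x-j/M)=1$. By Poisson summation, $|\vartheta(y)|\le C\exp(-K^2/2)$ when $\dist(y,\Z)\ge K^{-2}$. Hence $Q(x)=64^{\lfloor Kx\rfloor}+o(1)$ at distance at least $K^{-2}$ from the pixel boundaries.

Write $Q(x)=\sum_{j,k}\gamma(j,k)e(kx)$ by expanding the definition, and let $k_0,\dots,k_{4b-1}$ be the bits of $k+M/2$. The coefficient $\gamma(j,k)$ is the exponential of a quadratic polynomial in these bits and those of $j$. It is therefore a constant times a product of $O(b^2)$ factors $1+\lambda\beta\beta'$, with $\lambda\in\C$ and bits $\beta,\beta'$. So the family
$$V_b(y)=\sum_{j,k}\gamma(j,k)\prod_{l<4b}(1-k_l+k_ly_l)$$
is in $\mathrm{VNP}$, and $Q(x)=e(-Mx/2)V_b\big(e(x),e(2x),e(4x),\dots\big)$.

By assumption, $V_b$ has circuits of size $b^{O(1)}$. By depth reduction~\cite{tavenas}, a polynomial of degree $O(b)$ with such circuits is a sum of $b^{O(\sqrt b)}$ products of $O(\sqrt b)$ polynomials, each with $b^{O(\sqrt b)}$ monomials. Substitute the characters and take real parts. Then $\re Q$ is a sum of $K^{o(1)}$ products $p_1\cdots p_q$, where $q=O(\sqrt b)$ and each $p_l$ is a real harmonic sum with $K^{o(1)}$ terms. Each product is the uniform limit of $t^{-q}\prod_l\sin(tp_l)$ as $t\to0$, and this expression is a combination of at most $2^q=K^{o(1)}$ hidden neurons.
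\end{proof}

\end{document}
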